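# Robust Submodular Maximization Without Restarts: A Nested Layering Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to choose $k$ out of $n$ elements so that a monotone submodular objective stays large after an adversary removes $\tau$ of them. The partitioning algorithm of Bogunovic et al. (2017) restarts a greedy subroutine at least $2\tau$ times, so even a linear-time subroutine leads to order $n\tau$ evaluations. We ask whether robustness has to multiply the cost of optimization, and show that it does not.

We replace disjoint buckets by nested layers, which protect a single greedy run while it proceeds. For fixed $\varepsilon>0$ and all $\tau=o(k)$, this gives a deterministic $(1/2-\varepsilon)$-approximation and a randomized $(2-\sqrt2-\varepsilon)$-approximation with $O(n+\tau\log^2\tau)$ evaluations. The same number of evaluations gives a constant factor when any fixed fraction of the solution is removed. In contrast, every schedule of greedy restarts with a constant factor needs more than $\tau$ runs, and none achieves a constant factor when $k/\log k\ll\tau\le k/2$.

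## 1 Introduction

A monotone submodular function can be maximized under a cardinality constraint, to within a factor $1-1/e-\varepsilon$, with a number of evaluations linear in the size $n$ of the ground set (Mirzasoleiman et al., 2015; Kuhnle, 2021; Li et al., 2022). This matters in influence maximization and data summarization, where $n$ is large and one evaluation may require a pass over the data.

In the same applications, some selected elements may later drop out. Orlin et al. (2016) and Bogunovic et al. (2017) protect against the worst-case removal of $\tau$ elements by solving the problem many times. Their algorithms, OSU and PRo, return a union of disjoint buckets, each filled by a fresh greedy run. Bogunovic et al. lower the cost by allowing faster subroutines, but PRo still calls its subroutine at least $2\tau$ times, each time on almost the whole ground set.

The factor $\tau$ can look unavoidable. Anything valuable must be represented $\tau+1$ times, and an element that is useless to one bucket may be needed by another. We therefore ask: *does robustness to $\tau$ removals require $\tau$ searches of the ground set?*

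| Algorithm | Max. robustness | Oracle evals. | Approx. |
|---|---|---|---|
| OSU | $o(\sqrt k)$ | $O(nk)$ | $0.387$ |
| PRo-Greedy | $o(k/\log^3k)$ | $O(nk)$ | $0.387$ |
| PRo-Thresholding-Greedy | $o(k/\log^3k)$ | $O(n\tau\log n)$ | $0.387-\varepsilon$ |
| **LaRo, deterministic** | $\Omega(\varepsilon^2k)$ | $O(n+\tau\log^2\tau)$ | $0.5-\varepsilon$ |
| **LaRo, randomized** | $\Omega(\varepsilon^4k)$ | $O(n+\tau\log^2\tau)$ | $0.585-\varepsilon$ |
| **Theorem 3.5, deterministic** | $k-1$ | $O(n+\tau\log^2\tau)$ | $(1-\tau/k)/49$ |

*Table 1: Algorithms that return at most $k$ elements. Evaluation counts are for fixed $\varepsilon$.*

**Contributions.** We show that the query cost of robustness is additive and independent of $n$. Our Layered Robust (LaRo) algorithm makes one greedy run after a short calibration. Each element that the run selects is either admitted to the greedy solution or diverted to a reserve of size $O(\tau)$. The decision is made against a nested family of sets. Marginal gains are monotone along this family, so a logarithmic search replaces the inspection of $\tau$ buckets. Only $O(\tau)$ selections need the search.

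The total is $O(n)$ whenever $\tau\le n/\log^2n$, which includes the whole range of PRo in Table 1. For deterministic algorithms and $k\le n/4$, this order is optimal. The guarantee also holds against a benchmark that knows the removed set in advance. Finally, we prove that no choice of bucket sizes lets a restart algorithm match these results.

## 2 Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. Write $f(A\mid B)=f(A\cup B)-f(B)$. For a vector $x$, write $x(A)=\sum_{e\in A}x_e$. Algorithms access $f$ through value queries. In complexity bounds, $\log t$ means $\max\{1,\log_2t\}$.

Given $1\le\tau<k\le n$, the robust problem is
$$\mathrm{OPT}=\max_{|S|\le k}R(S),\qquad R(S)=\min_{|Z|\le\tau}f(S\setminus Z).$$
We compare against the stronger benchmark
$$\mathrm{OPT}_Z=\max\{f(A):A\subseteq V\setminus Z,\ |A|\le k\}.$$
Clearly $\mathrm{OPT}_Z\ge\mathrm{OPT}$ whenever $|Z|\le\tau$.

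Let $w$ be the $(\tau+1)$-th largest singleton value. Then
$$w\le\mathrm{OPT}\le(k-\tau)w.\tag{1}$$
For the first inequality, select the $\tau+1$ best singletons. For the second, remove the $\tau$ best singletons of any solution. If $w=0$, the at most $\tau$ elements of positive value form a set $S$ with $f(S\setminus Z)=\mathrm{OPT}_Z$ for all $Z$. We therefore assume $w>0$.

A *restart algorithm* fixes sizes $b_1,\dots,b_r$, depending only on $n,k,\tau$ and summing to at most $k$. It fills bucket $j$ by $b_j$ greedy steps, starting from the empty set and excluding the elements of earlier buckets. It returns the union. OSU and PRo-Greedy are of this form.

**Proposition 2.1.** *A restart algorithm with $r\le\tau$ has no positive approximation ratio. For $\tau\le k/2$, every restart algorithm has ratio at most $24\,k^{-\tau/(2k)}$.*

So the number of restarts cannot be reduced by tuning the partition, and neither can the last logarithm in the range of $\tau$. The next proposition gives the target for the query cost.

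**Proposition 2.2.** *Let $C\ge1$. A deterministic algorithm with ratio greater than $1/C$ makes more than $n/C-k-2$ queries on some modular function.*

All proofs are in the supplementary material.

**Related work.** The problem originates with Krause et al. (2008), whose algorithm enlarges the solution and takes time exponential in $\tau$. Besides OSU, Orlin et al. (2016) obtain $1-1/e-\varepsilon$ for constant $\tau$ with $O(n^{1/\varepsilon^3})$ queries. That ratio is better than ours, at a much higher cost. Tzoumas et al. (2017) and Bogunovic et al. (2018) allow large $\tau$, with guarantees that depend on curvature-type parameters of $f$.

Another line of work stores a larger summary and optimizes again after the removals (Mitrović et al., 2017; Kazemi et al., 2017; Dütting et al., 2022; Zhang et al., 2022). The randomized algorithms there assume that the removals do not depend on the random choices. Here the adversary sees the output, and there is no second stage.

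We use several earlier ideas:

- Decreasing thresholds are from Badanidiyuru and Vondrák (2014). Starting them from a linear-cost estimate is from Kuhnle (2021) and Li et al. (2022).
- Our charges are averages of the marginal vectors of Edmonds (1970), and they sum to a value of the Lovász (1983) extension. Wang and Wong (2016) use water-filling on this extension for online matching and covering.
- Zhang et al. (2022) resist oblivious removals by sampling elements in inverse proportion to their marginal gains. Our heights play a similar role deterministically.
- The constant $2-\sqrt2$, and reaching it by random selection from a greedy chain, come from the work of Fu et al. (2026) on consistent submodular maximization.

## 3 Algorithm and its Guarantees

### 3.1 The algorithm

A *layering* is a sequence of distinct elements. Each element $e$ receives a permanent height $h(e)\in(0,1]$ when it is inserted. The layers are the nested sets
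$$U_t=\{e:h(e)\ge t\},\qquad 0<t\le1.$$
The top layer $S_1=U_1$ serves as the greedy solution. The other inserted elements form the reserve $S_0$. Let $U_t^e$ denote layer $t$ just before $e$ is inserted. The *charge* of $e$ is
$$x_e=\int_0^{h(e)}f(e\mid U_t^e)\,dt .$$

A layering has a budget $\lambda>0$ and an upper bound $M$ on the singleton values. Algorithm 1 raises a new element until it reaches the top or its charge is comparable to $\lambda$. Let $L$ be the least positive integer with $2^{-L}M\le\lambda/(2L+4)$, and put $\mu=\lambda/(2L+4)$.

> **Algorithm 1: Insert$(e)$**
>
> 1. If $f(e\mid S_1)\le\lambda$, set $h(e)=1$ and return. Such an insertion is *fast*; all others are *slow*.
> 2. Set $h=0$, $s=1$, $c=0$.
> 3. While $h<1$ and $c\le\lambda-\mu$:
>    - Compute $a=s\cdot f(e\mid U_{h+s})$.
>    - If $a\le\mu$, increase $h$ by $s$ and $c$ by $a$. Otherwise halve $s$.
> 4. Set $h(e)=h$.

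As an example, insert many copies of an item of value $1$, with $\lambda$ small. Each diverted copy rises between $\lambda/2$ and $\lambda$ above the previous one. So $\Theta(1/\lambda)$ copies enter the reserve before one reaches $S_1$. From then on, a greedy rule sees that further copies have gain zero.

Algorithm 2 gives LaRo. It begins with a routine Calibrate, described below, which returns a small set $X$ and a scale $\rho$. Put $\delta=\varepsilon/100$ and $\kappa=\lfloor(1-14\delta)k\rfloor$. The two versions use the following parameters.

| Version | $m$ | $\ell$ |
|---|---|---|
| Deterministic | $\tau/\delta$ | $\kappa$ |
| Randomized | $\tau/\delta^3$ | $\lfloor\sqrt2\,\kappa\rfloor$ |

> **Algorithm 2: LaRo**
>
> 1. Obtain $X$ and $\rho$ from Calibrate.
> 2. Start an empty layering with $\lambda=\rho/m$ and $M=4\rho$. Set $\theta=\rho/(\delta k)$.
> 3. While $\theta\ge\delta\rho/k$, do the following, stopping as soon as $|S_1|=\ell$:
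>    - Scan the uninserted elements $e\in V\setminus X$, and call Insert$(e)$ whenever $f(e\mid S_1)\ge\theta$.
>    - Divide $\theta$ by $1+\delta$.
> 4. In the deterministic version, let $K=S_1$. In the randomized version, put the $i$-th element of $S_1$ into $K$ independently with probability $p_i=1-i/(\kappa+\ell)$.
> 5. Return $S=X\cup S_0\cup K$, dropping arbitrary elements if its size exceeds $k$.

### 3.2 Subroutines and their properties

**Insertion.** The first lemma controls the charges and the cost of computing a height.

**Lemma 3.1.** *Insert$(e)$ produces a charge $x_e\le\min\{\lambda,f(e\mid U_1^e)\}$. If $h(e)<1$, then $x_e\ge\lambda/2$. A slow insertion uses $O(\log(2+M/\lambda))$ queries.*

The second lemma relates charges to function values. It allows conditioning on an arbitrary set $H$, which will later depend on the adversary.

**Lemma 3.2.** *Fix $H\subseteq V$. For each inserted element, let*
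$$y_e=\int_0^{h(e)}f(e\mid H\cup U_t^e)\,dt .$$
*Then $0\le y_e\le x_e$, and $y_e=0$ for $e\in H$. Moreover:*

*(a) $f(H\cup A)\ge f(H)+y(A)$ for every set $A$ of inserted elements.*

*(b) If $I$ is the set of elements inserted up to some moment and $G$ is the top layer at that moment, then $f(H\cup G)\le f(H)+y(I)$.*

**Calibration.** The budget $\lambda$ must be small relative to $\mathrm{OPT}/\tau$, yet large enough to keep the reserve small. Algorithm 3 finds a suitable scale without rescanning $V$ for each guess. Let $N=\min\{2\tau,k\}$.

> **Algorithm 3: Calibrate**
>
> 1. Compute $w$. Put all of $V$ in a queue, and set $\rho=w/8$ and $P=\emptyset$.
> 2. Begin a *phase* with an empty layering for $f_\rho=\min\{f,2\rho\}$, using $\lambda=\rho/N$ and $M=2\rho$.
> 3. While the queue is nonempty and $\sigma(S_0\cup S_1)<\rho$:
>    - Remove an element $e$ from the queue.
>    - If $f_\rho(e\mid S_1)<\rho/k$, discard it. Otherwise give it the score $\sigma_e=\min\{\lambda,f_\rho(e\mid S_1)\}$ and call Insert$(e)$.
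> 4. If $\sigma(S_0\cup S_1)\ge\rho$, the phase is *complete*. Set $P=S_0\cup S_1$, return $S_0$ to the queue, double $\rho$, and go to step 2.
> 5. Otherwise return $X=S_0$, $\rho$ and $P$.

**Lemma 3.3.** *Calibrate uses $O(n+\tau\log^2\tau)$ queries. Its output satisfies $|X|\le N$ and*
$$f(A)\le3\rho+|A|\rho/k\qquad\text{for all }A\subseteq V\setminus X.\tag{2}$$
*If $\tau\le k/2$, then also $\rho\le12\,\mathrm{OPT}$.*

### 3.3 Main result: Approximation and query guarantees

**Theorem 3.4.** *Let $0<\varepsilon<1/2$ and $\delta=\varepsilon/100$.*

*(i) If $\tau\le\delta^2k$, deterministic LaRo returns a set $S$ of size at most $k$ such that*
$$f(S\setminus Z)\ge(1/2-\varepsilon)\,\mathrm{OPT}_Z\qquad\text{for all }|Z|\le\tau.$$

*(ii) If $\tau\le\delta^4k$, randomized LaRo returns a set $S$ of size at most $k$ such that, with probability at least $1-\delta$,*
$$f(S\setminus Z)\ge(2-\sqrt2-\varepsilon)\,\mathrm{OPT}_Z\qquad\text{simultaneously for all }|Z|\le\tau.$$

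*In both cases the number of queries is*
$$O\big(n\,\varepsilon^{-1}\log\varepsilon^{-1}+\varepsilon^{-3}\,\tau\log^2(\tau/\varepsilon)\big).$$

In particular, the same ratios hold for $R(S)/\mathrm{OPT}$. Because the guarantee is stated for each $Z$, the same set attains them for every robustness parameter $\tau'\le\tau$. An upper bound on the number of removals is therefore enough.

For larger $\tau$, calibration alone supplies a solution.

**Theorem 3.5.** *Let $1\le\tau<k$. Run Calibrate, and form $S$ by adding elements of $P$ to $X$ until $|S|=k$ or $P\subseteq S$. This uses $O(n+\tau\log^2\tau)$ queries, and*
$$f(S\setminus Z)\ge\frac{k-\tau}{49k}\,\mathrm{OPT}_Z\qquad\text{for all }|Z|\le\tau.$$

### 3.4 High-level overview of the analysis

Take $H=(S_0\cup S_1)\setminus Z$ in Lemma 3.2(b). Only removed elements have $y_e>0$, so
$$f\big(S_1\mid(S_0\cup S_1)\setminus Z\big)\le\tau\lambda .$$
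Thus the survivors contain almost all the value of the intact greedy solution. To dismiss an element, it is enough to compare it with the single set $S_1$. This is why the term involving $n$ has no factor $\tau$.

Every slow insertion certifies value of order $\lambda$, either in the reserve or in the top layer. By (2), only order $\rho$ is available. So there are $O(\rho/\lambda)=O(m)$ slow insertions, which bounds both the reserve and the extra queries.

The usual greedy inequality then gives the factor $1/2$. For the randomized version, we average that inequality over the prefixes of a run of length about $\sqrt2\,k$. Lemma 3.2 turns the average into a linear function of the selected elements, with coefficients at most $\lambda$. This function is concentrated enough for a union bound over the adversary's choices.

## 4 Conclusion

Robustness to $\tau$ removals does not require $\tau$ searches of the ground set. One greedy run can be protected with $O(\tau)$ reserve elements, for a total of $O(n+\tau\log^2\tau)$ queries.

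We do not know whether the second term can be removed when $\tau>n/\log^2n$, and our linear lower bound covers only deterministic algorithms. We have not optimized the constants in the conditions on $\tau$, nor evaluated the algorithm experimentally.

---

# Supplementary Material

## A Proof of Proposition 2.1

Take $n=k^2+k$ and an integer $1\le c\le k$. The ground set has $k$ copies of each of $c$ colors, and its remaining elements are fillers. Choose weights $2\ge a_1>\dots>a_c\ge1$ and $0<\xi<1$. Let $f(A)$ be the total weight of the colors present in $A$, plus $\xi/n$ for each filler in $A$.

Neither copies nor fillers can run out. So a greedy bucket of size $b$ takes one copy of each of the colors $1,\dots,\min\{b,c\}$, and then takes fillers.

If $r\le\tau$, let $c=1$. The adversary can remove every selected copy and leave value at most $\xi$, while $\mathrm{OPT}\ge1$. Letting $\xi\to0$ proves the first claim.

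For the second claim, let $u=\lceil k/\tau\rceil\le2k/\tau$ and $D=\lfloor k^{1/u}\rfloor$. Let $n_i$ be the number of buckets of size at least $i$, so that $\sum_in_i\le k$. The $u$ intervals $(D^{j-1},D^j]$, $1\le j\le u$, are disjoint. Hence the $n_i$ sum to at most $k/u\le\tau$ on one of them. Take $c=D^j\le k$ for that interval.

The adversary can remove all selected copies of the colors above $D^{j-1}$. This leaves value at most $2D^{j-1}+1\le3c/D$.

On the other hand, spread $k$ elements evenly over the colors. Each color gets at most $\lceil k/c\rceil\le2k/c$ copies. At least $k/2$ elements survive, so $\mathrm{OPT}\ge c/4$. The ratio is at most
$$12/D\le24k^{-1/u}\le24k^{-\tau/(2k)}.\qquad\square$$

## B Proof of Proposition 2.2

Suppose that on $f(A)=|A|$ the algorithm makes $q\le n/C-k-2$ queries and returns $S$. Consider the vectors $z\in[0,C]^V$ with $z(A)=|A|$ for every queried set $A$, for $A=S$, and for $A=V$. This polytope contains the all-ones vector, so it has a vertex $z$.

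At most $q+2$ coordinates of $z$ lie strictly between $0$ and $C$. Since $z(V)=n$, at least $n/C-q-2\ge k$ coordinates equal $C$.

On the function $A\mapsto z(A)$, the algorithm receives the same answers and again returns $S$. The elements of $S$ have average weight one, so removing the heaviest gives $R(S)\le k-\tau$. But $\mathrm{OPT}\ge C(k-\tau)$. $\square$

## C Proof of Lemma 3.1

Let $g(t)=f(e\mid U_t^e)$ for $t>0$, and let $g(0)=0$. The layers shrink as $t$ grows, so $g$ is nondecreasing by submodularity. Hence $x_e\le g(1)=f(e\mid U_1^e)$. This settles fast insertions.

Consider a slow insertion. Call an iteration a *step* if it increases $h$. The value $h$ is always a multiple of $s$, so $h<1$ implies $h+s\le1$. Since $2^{-L}M\le\mu$, the size $s$ never falls below $2^{-L}$. Thus there are at most $L$ halvings and $L+1$ step sizes.

**The charge.** A step from $h$ to $h+s$ adds $s\,g(h+s)$ to $c$. This exceeds $\int_h^{h+s}g$ by an amount between $0$ and $s(g(h+s)-g(h))$.

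Steps of one size are consecutive, so their errors telescope. The total error for size $s$ is at most $s\,g(t)$, where $t$ is the endpoint of the last such step. That quantity is at most $\mu$. Therefore
$$c-(L+1)\mu\le x_e\le c\le\lambda .$$
If the loop ends with $h<1$, then $c>\lambda-\mu$. In that case $x_e>\lambda-(L+2)\mu=\lambda/2$.

**The queries.** At most one step has size $1$. A size $s<1$ is first used at a position $h_0$ where $2s\,g(h_0+2s)>\mu$. Every step of size $s$ after the first ends at or beyond $h_0+2s$, so it adds more than $\mu/2$ to $c$.

The number of iterations is therefore at most
$$L+(L+1)+2\lambda/\mu=6L+9 .$$
Each uses two queries, and $L=O(\log(2+M/\lambda))$. $\square$

## D Proof of Lemma 3.2

The bounds on $y_e$ follow from monotonicity and submodularity. Fix $t$, and add the elements of $A\cap U_t$ to $H$ in order of insertion. This gives
$$f\big(H\cup(A\cap U_t)\big)-f(H)=\sum_{e\in A\cap U_t}f\big(e\mid H\cup(A\cap U_t^e)\big)\ \ge\sum_{e\in A\cap U_t}f(e\mid H\cup U_t^e).$$
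The right side integrates over $t\in(0,1]$ to $y(A)$. The left side is at most $f(H\cup A)-f(H)$. This proves (a).

For $A=I$ the inequality is an equality, because $U_t^e\subseteq I$ for $e\in I$. Also $G\subseteq I\cap U_t$ for every $t$, so the left side is at least $f(H\cup G)-f(H)$. Integrating proves (b). $\square$

## E Proof of Lemma 3.3

The function $f_\rho$ is normalized, monotone and submodular, so Lemmas 3.1 and 3.2 apply to it. Note that $2\le N\le k$.

**One phase.** Consider a phase with scale $\rho$, and let $I=S_0\cup S_1$. Every score lies in $[\rho/k,\lambda]$, and slow insertions have score $\lambda=\rho/N$. The phase stops once the scores sum to at least $\rho$. Hence $|I|\le k$, there are at most $N$ slow insertions, and $|S_0|\le N$.

Let $T\subseteq I$. Lemma 3.1 and Lemma 3.2(a) with $H=\emptyset$ give
$$f(T)\ge x(T\cap S_0)\ge\sigma(T\cap S_0)/2 .$$
Each element of $S_1$ has marginal gain at least $\sigma_e$ under $f_\rho$ with respect to its predecessors in $S_1$. So submodularity gives $f(T)\ge\sigma(T\cap S_1)$. Combining the two bounds,
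$$3f(T)\ge\sigma(T)\ge|T|\rho/k.\tag{3}$$
For a complete phase, it follows that
$$R(I)\ge\frac{\rho-\tau\lambda}{3}=\frac\rho3\Big(1-\frac\tau N\Big)\ge\frac{\rho(k-\tau)}{6k}.\tag{4}$$

By Lemma 3.1 we have $x_e\le\sigma_e$. So Lemma 3.2(b) gives, at all times,
$$f_\rho(S_1)\le\sigma(I)<\rho+\lambda\le3\rho/2 .$$
This is below the truncation level, so $f(S_1)<3\rho/2$. If $e$ is discarded, then $f_\rho(S_1\cup\{e\})<3\rho/2+\rho/k\le2\rho$. The truncation is again inactive, so $f(e\mid S_1)<\rho/k$.

**The queries.** By (1) and (4), a complete phase has $\rho\le6kw$. Hence there are $O(\log k)$ phases. Each returns at most $N$ elements to the queue, and makes at most $N$ slow insertions of cost $O(\log N)$.

Including the singleton queries, the total is $O(n+\tau\log\tau\log k)$. The second term is $O(k)$ if $\tau\le\sqrt k$, and $O(\tau\log^2\tau)$ otherwise.

**The output.** From now on, $\rho$ is the final scale. Let $W$ be the union of the top layers of all phases. By subadditivity,
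$$f(W)\le\tfrac32(\rho+\rho/2+\cdots)\le3\rho .$$
The last time an element $e\notin X$ left the queue, it was discarded or entered a top layer. In both cases $f(e\mid W)\le\rho/k$. Now (2) follows from $f(A)\le f(W)+\sum_{e\in A}f(e\mid W)$.

Finally, let $\tau\le k/2$, so that $N=2\tau$. If no phase is complete, then $\rho=w/8\le\mathrm{OPT}$. Otherwise $P$ comes from a complete phase with scale $\rho/2$. The middle expression in (4) then gives $\mathrm{OPT}\ge R(P)\ge\rho/12$. $\square$

## F Proof of Theorem 3.4

In both versions we have $\delta\le1/100$ and $\tau/\delta\le m\le\delta k$. Together with Lemma 3.3, this gives
$$\tau\lambda\le\delta\rho,\qquad \rho/k\le\lambda/4,\qquad \delta k\ge1,\qquad \rho\le12\,\mathrm{OPT}_Z\ \text{ for }|Z|\le\tau.\tag{5}$$
By (2), $M=4\rho$ bounds the singleton values outside $X$.

Below, $S_0$ and $S_1$ are the final sets of step 3 of Algorithm 2. List $S_1$ as $e_1,e_2,\dots$ in order of insertion. Let $G_j=\{e_1,\dots,e_j\}$, with $G_j=S_1$ for $j\ge|S_1|$.

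### F.1 Technical Lemmas

**Lemma F.1.** *Step 3 makes at most $16m$ slow insertions, and $|X\cup S_0|\le13m$.*

*Proof.* Lemma 3.1, Lemma 3.2(a), (2) and (5) give
$$\lambda|S_0|/2\le f(S_0)\le3\rho+\lambda|S_0|/4 .$$
Hence $|S_0|\le12m$. Also $|X|\le2\tau\le m$.

Let $B$ be the set of slowly inserted elements of $S_1$. Each has gain above $\lambda$ with respect to its predecessors in $S_1$. So $\lambda|B|\le f(B)\le3\rho+\lambda|B|/4$, and $|B|\le4m$. $\square$

**Lemma F.2.** *For every integer $j$ with $4\delta k\le j<\ell$ and every $e\notin X\cup S_0$,*
$$f(e\mid G_j)\le(1+\delta)\big(f(G_{j+1})-f(G_j)\big)+2\delta\rho/k .$$

*Proof.* Suppose the first scan adds $j_0$ elements to $S_1$. By (2), $j_0\rho/(\delta k)\le3\rho+j_0\rho/k$. Hence $j_0\le4\delta k$.

If $j<|S_1|$, then $e_{j+1}$ was added in a later scan, with some threshold $\theta\le f(G_{j+1})-f(G_j)$. By the end of the preceding scan, either $e$ was in the top layer, or it had shown a gain below $(1+\delta)\theta$ with respect to a subset of $G_j$. In both cases $f(e\mid G_j)\le(1+\delta)\theta$.

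If $j\ge|S_1|$, then $|S_1|<\ell$, so every scan was finished. The last threshold is below $(1+\delta)\delta\rho/k\le2\delta\rho/k$, and it bounds $f(e\mid G_j)$. $\square$

### F.2 Accounting for the Adversary

Fix $Z$ with $|Z|\le\tau$, and put $H=(X\cup S_0)\setminus Z$. Let $y$ be the vector of Lemma 3.2 for this $H$. In both versions, write $p_i=1-i/(\kappa+\ell)$.

**Lemma F.3.** *We have*
$$f(H)+\sum_{i=1}^{|S_1|}p_i\,y_{e_i}\ \ge\ (1-46\delta)\frac{\ell}{\kappa+\ell}\,\mathrm{OPT}_Z-\delta\rho .$$

*Proof.* Define
$$\Phi_j=f(H\cup G_j),\qquad\bar\Phi=\frac1{\kappa+\ell}\Big(\sum_{j=0}^{\ell-1}\Phi_j+\kappa\Phi_\ell\Big).$$
We bound $\bar\Phi$ from both sides.

Let $A$ attain $\mathrm{OPT}_Z$. Since $A$ avoids $Z$, its elements in $X\cup S_0$ all lie in $H$. Applying Lemma F.2 to its other elements gives, for $4\delta k\le j<\ell$,
$$\mathrm{OPT}_Z\le\Phi_j+(1+\delta)k\big(f(G_{j+1})-f(G_j)\big)+2\delta\rho .$$
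There are at least $\ell-5\delta k$ such indices. The increments sum to at most $f(G_\ell)\le\Phi_\ell$, and $2\delta\rho\le24\delta\,\mathrm{OPT}_Z$ by (5). Summing over $j$,
$$(\ell-5\delta k)(1-24\delta)\,\mathrm{OPT}_Z\le\sum_{j<\ell}\Phi_j+(1+\delta)k\,\Phi_\ell\le\frac{(1+\delta)k}{\kappa}(\kappa+\ell)\,\bar\Phi .$$
Since $\ell\ge\kappa\ge(1-15\delta)k$, we have $\ell-5\delta k\ge(1-6\delta)\ell$ and $\kappa/((1+\delta)k)\ge1-16\delta$. Thus
$$\bar\Phi\ge(1-46\delta)\frac{\ell}{\kappa+\ell}\,\mathrm{OPT}_Z .$$

For the upper bound, note that $y$ vanishes on $S_0\setminus Z$. So $y(S_0)\le\tau\lambda\le\delta\rho$, and Lemma 3.2(b) gives
$$\Phi_j\le f(H)+y(G_j)+\delta\rho .$$
In the average defining $\bar\Phi$, the indices $j\ge i$ have total weight $(\ell-i+\kappa)/(\kappa+\ell)=p_i$. Hence $\bar\Phi\le f(H)+\sum_ip_iy_{e_i}+\delta\rho$. $\square$

Call $K\subseteq S_1$ *good* if $|K|\le\kappa+\delta k$ and
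$$y(K)\ge\sum_ip_i\,y_{e_i}-\delta\rho\qquad\text{for every possible }H.\tag{6}$$

Suppose $K$ is good. By Lemma F.1,
$$|X\cup S_0\cup K|\le13\delta k+\kappa+\delta k\le k,$$
so step 5 drops nothing and $S\setminus Z=H\cup(K\setminus Z)$. Lemma 3.2(a) gives $f(S\setminus Z)\ge f(H)+y(K)-\tau\lambda$. Combining this with (6), Lemma F.3 and (5),
$$f(S\setminus Z)\ge(1-46\delta)\frac{\ell}{\kappa+\ell}\,\mathrm{OPT}_Z-3\delta\rho\ge\Big(\frac{\ell}{\kappa+\ell}-82\delta\Big)\mathrm{OPT}_Z.\tag{7}$$

### F.3 Completing the Proof of Theorem 3.4

**The deterministic version.** The set $K=S_1$ is good, because $|S_1|\le\ell=\kappa$, $y\ge0$ and $p_i\le1$. Since $\ell/(\kappa+\ell)=1/2$, (7) proves (i).

**The randomized version.** Here
$$\frac{\ell}{\kappa+\ell}\ge\frac{\sqrt2\,\kappa-1}{(1+\sqrt2)\kappa}\ge2-\sqrt2-\delta .$$
By (7), it remains to show that $K$ is good with probability at least $1-\delta$.

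We use the inequality of Hoeffding (1963). A sum of independent variables with ranges $[0,a_i]$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/\sum_ia_i^2)$.

Steps 1–3 are deterministic, so for fixed $H$ the vector $y$ does not depend on $K$. Since $|S_1|\le2k$, Lemma 3.2 and (2) give
$$\sum_iy_{e_i}^2\le\lambda\,x(S_1)\le\lambda f(S_1)\le5\rho^2/m .$$
So (6) fails for this $H$ with probability at most $\exp(-2\delta^2m/5)=\exp(-2\tau/(5\delta))$.

The set $H$ is obtained by deleting at most $\tau$ elements from a fixed set of size at most $13m$. There are at most $(13\mathrm e\,m/\tau)^\tau$ possibilities. Hence (6) fails for some $H$ with probability at most
$$\big(13\mathrm e\,\delta^{-3}\exp(-2/(5\delta))\big)^\tau\le\delta/2,$$
where we used $\delta\le1/100$.

For the size of $K$, the bound $\ell^2\le2\kappa^2$ gives
$$\mathbb E|K|\le\sum_{i=1}^{\ell}p_i\le\ell-\frac{\ell^2}{2(\kappa+\ell)}=\frac{2\kappa\ell+\ell^2}{2(\kappa+\ell)}\le\kappa .$$
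Since $\ell\le2k$ and $k\ge\delta^{-4}$, Hoeffding's inequality gives
$$\Pr[|K|>\kappa+\delta k]\le\exp(-\delta^2k)\le\delta/2 .$$
This proves (ii).

**The queries.** Calibration uses $O(n+\tau\log^2\tau)$ queries. The thresholds span a factor $\delta^{-2}$, so there are $O(\delta^{-1}\log\delta^{-1})$ scans. Each costs $O(n)$ apart from slow insertions.

By Lemmas 3.1 and F.1, and since $M/\lambda=4m$, the slow insertions cost $O(m\log m)$ in total. As $m\le\tau/\delta^3$, the stated bound follows. $\square$

## G Proof of Theorem 3.5

The query bound and $|X|\le k$ are part of Lemma 3.3. Fix $Z$ with $|Z|\le\tau$, and let $T=S\setminus Z$. If $A$ attains $\mathrm{OPT}_Z$, then $A\cap X\subseteq T$. So (2) gives
$$\mathrm{OPT}_Z\le f(A\cap X)+f(A\setminus X)\le f(T)+4\rho.\tag{8}$$

If no phase is complete, then $4\rho=w/2\le\mathrm{OPT}_Z/2$. Hence $f(T)\ge\mathrm{OPT}_Z/2$.

Otherwise $P$ comes from a complete phase with scale $\rho/2$. We claim that
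$$f(T)\ge\frac{\rho(k-\tau)}{12k}.$$
If $P\subseteq S$, this follows from (4). If not, then $|S|=k$. Applying (3) to each of the last two phases gives
$$k-\tau\le|T\cap X|+|T\cap P|\le\frac{3k}{\rho}f(T)+\frac{6k}{\rho}f(T),$$
which again implies the claim.

Substituting the claim into (8),
$$\mathrm{OPT}_Z\le\Big(1+\frac{48k}{k-\tau}\Big)f(T)\le\frac{49k}{k-\tau}\,f(T).\qquad\square$$
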